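# Count-min under Linear Hashing: A Two-Thirds Law for Multiplicity Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The count-mean-min (CMM) algorithm of Deng and Rafiei is reported to match Fast-AGMS using only pairwise independent hashing. This would mean variance about $F_2/w$ from a Count-min row of width $w$, where $F_2$ is the self-join size. We ask what can actually be recovered, on worst-case streams, when the $d$ rows use the textbook hash functions $((ax+b)\bmod p)\bmod w$ on a universe of large prime size $p$, with $w,d\le p^{1/100}$.

We first show unconditionally that if $w\le(\log p)^A$, then CMM has error $\Omega_A(\sqrt{F_2/d})$ with constant probability. The width therefore gains only a constant factor. We then propose an algorithm that weights the counters by a cosine sum over prime powers. Under the Generalized Riemann Hypothesis (GRH), and for $w\ge4\log^2p$, its mean squared error is $O((\log^2p/w)^{2/3}F_2/d)$. Finally, we show under GRH that the exponent $2/3$ is optimal. For almost all prime widths, once $\log p\ge w^{\epsilon}$, every estimator has mean squared error $\Omega(w^{-2/3-\epsilon}F_2/d)$ on some stream.

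## 1 Introduction

A Count-min sketch [6] summarizes a stream in $d$ rows of $w$ counters. A *multiplicity query* asks for the frequency $f_q$ of a key $q$. The original algorithm returns the smallest counter of $q$, and its error is proportional to the stream size $N$. Fast-AGMS [5] attaches random signs to the keys and has variance at most $F_2/w$ per row, where $F_2=\sum_xf_x^2$.

Deng and Rafiei [8] argue that the signs can be dispensed with. Their CMM algorithm subtracts from the counter of $q$ the mean of the other counters in its row. Their Lemma 1 gives the variance as $\frac1{w-1}\sum_{x\ne q}f_x^2$ for any pairwise independent hash family.

The proof of that lemma treats the events "$x$ collides with $q$" and "$y$ collides with $q$" as independent. This is a property of three keys, so the proof needs 3-wise independence. Fast-AGMS avoids the issue because its independent signs cancel the cross terms.

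A stronger hash family repairs the lemma. However, the standard family for Count-min is the linear one of Carter and Wegman [4], and a sketch that has already been collected cannot be rehashed. We therefore ask: *with linear hashing, does Count-min still contain the information that Fast-AGMS contains, and if not, how much of it?*

### 1.1 Our Contributions

Throughout, $p$ is large and $w,d\le p^{1/100}$. All lower bounds hold for insertion-only streams.

First, we give a new estimation algorithm for the unchanged sketch. Under GRH and for $w\ge4\log^2p$, its mean squared error is $O((\log^2p/w)^{2/3}F_2/d)$ (Theorem 1).

Second, we prove two unconditional lower bounds. If $w\le(\log p)^A$, any estimator that reads only $N$ and the counters of $q$ has error $\Omega_A(\sqrt{F_2/d})$ (Theorem 2). This covers CMM and shows that Lemma 1 of [8] is false as stated. If $w\le\sqrt{\log p}/12$, no estimator at all improves on $\sqrt{F_2/(d\log w)}$ by more than a constant factor (Theorem 3).

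Third, we show under GRH that our exponent cannot be improved. For almost all prime widths, when $\log p\ge w^\epsilon$, no estimator achieves squared error below $w^{-2/3-\epsilon}F_2/d$ with probability above $2/3$ on all streams (Theorem 4). The estimator may be nonlinear, know the hash functions and read every counter.

Theorems 1 and 4 are proved for a general zero-free half-plane $\operatorname{Re}s>\theta$ of the Dirichlet $L$-functions, GRH being $\theta=1/2$. Recent preprints give proofs for $\theta=7/8$ [17] and for GRH itself [12]. We have not verified them, and we keep the hypothesis explicit.

### 1.2 Paper Outline

Section 2 reviews the sketch and the tools we use. Section 3 presents and analyzes our algorithm. Section 4 develops a lower bound method and proves the unconditional results. Section 5 proves that the exponent is optimal. Section 6 discusses related work, and Section 7 concludes.

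## 2 Preliminaries

We write $e(z)=\exp(2\pi\mathrm iz)$, and $\langle\alpha\rangle$ for the distance from $\alpha$ to the nearest integer. The notation $A\ll B$ means $|A|=O(B)$, and $A\asymp B$ means $A\ll B\ll A$. The letter $\ell$ denotes a prime. We assume $w\ge2$ and $w,d\le S:=p^{1/100}$.

### 2.1 Count-min Sketches with Linear Hashing

**Sketch construction.** Keys are elements of $\mathbb F_p$. Each row independently draws uniform $a\in\mathbb F_p^*$ and $b\in\mathbb F_p$, and adds $f_x$ to counter $((ax+b)\bmod p)\bmod w$.

For $0\le z<p$ we have $(wz\bmod p)\equiv-p\lfloor wz/p\rfloor\pmod w$. So after replacing $(a,b)$ by $(wa,wb)$ and renumbering the counters, we may take
$$h(x)=\lfloor wz_x/p\rfloor,\qquad z_x=(ax+b)\bmod p .$$
We use this numbering from now on. The counters are $CM[i,j]$, with $j$ read modulo $w$.

**Estimators.** An *estimator* is any function, possibly randomized, of $q$, the hash functions and the counters. It is *local* if it uses the counters only through $N$ and the $d$ values $CM[i,h_i(q)]$. The minimum, CMM, and CMM clipped to lie between zero and the minimum are all local.

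An estimator *has error above* $\Delta$ if for every $q$ there is an insertion-only stream on which $|\hat f_q-f_q|>\Delta$ with probability at least $1/3$. Here $\Delta$ is evaluated at the $F_2$ of that stream.

**Lemma 1.** *If $u:\mathbb F_p\to\mathbb C$ has mean $\mu$ and variance $\sigma^2$, then for every real vector $g$,*
$$\mathbb E\Big|\sum_xg_xu(z_x)\Big|^2\le(2\sigma^2+p|\mu|^2)\|g\|_2^2 .$$

*Proof.* For $x\ne x'$, the pair $(z_x,z_{x'})$ is uniform among pairs of distinct residues. Hence $u(z_x)$ and $u(z_{x'})$ have covariance $-\sigma^2/(p-1)$. Expand the square and use $(\sum g_x)^2\le p\|g\|_2^2$. □

### 2.2 Sums over Primes

For fixed $1/2\le\theta<1$, let $Z(\theta)$ be the hypothesis that no Dirichlet $L$-function vanishes in $\operatorname{Re}s>\theta$. Implied constants may depend on $\theta$. Let $\Lambda$ be the von Mangoldt function.

Under $Z(\theta)$, the explicit formula [16, Chapters 12–13] gives two standard bounds. For nonprincipal $\chi$ modulo $p$ and $K\ge3$,
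$$\sum_{k<K}\Lambda(k)\chi(k)(1-k/K)\ll K^\theta\log p. \tag{1}$$
For any $\chi$ modulo $\nu$, real $t$ and $y\ge2$,
$$\sum_{y<\ell\le2y}\chi(\ell)\ell^{-\mathrm it}\ll\frac y{1+|t|}+y^\theta\log^2(\nu y(2+|t|)). \tag{2}$$

We also use two unconditional inequalities [15]. The *large sieve* states that for points $\alpha_j$ that are $\delta$-separated modulo 1,
$$\sum_{k\le K}\Big|\sum_jb_je(k\alpha_j)\Big|^2\ll(K+\delta^{-1})\sum_j|b_j|^2 .$$
The *mean value theorem* states that for $\tau\ge1$,
$$\sum_{\chi\bmod\nu}\int_{-\tau}^{\tau}\Big|\sum_{n\le Y}b_n\chi(n)n^{-\mathrm it}\Big|^2dt\ll(\nu\tau+Y)\sum_n|b_n|^2 .$$

## 3 Multiplicity Estimates with Prime Weights

### 3.1 Basic Idea

Each nonzero Fourier frequency $k$ of a row gives a noisy estimate of $f_q$, and CMM is the plain average of these estimates. Under linear hashing, the quality of a weighted average with weights $\lambda_k$ depends on the character sums $\sum_k\lambda_k\chi(k)$.

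Uniform weights are a poor choice, since a character can be close to 1 on all integers without large prime factors. Weights on the primes avoid this. On the other hand, rounding $z_x$ to a counter distorts frequency $k$ by about $k/w$, so we use only low frequencies.

### 3.2 Our Estimation Algorithm

Let $K=(w\log p)^{1/(2-\theta)}$. For $1\le k<K$, let $\lambda_k$ be proportional to $\Lambda(k)(1-k/K)$, with $\sum_k\lambda_k=1$. Row $i$ gives the estimate
$$Y_i=\sum_{j=0}^{w-1}\gamma_j\,CM[i,h_i(q)+j],\qquad\gamma_j=\sum_k\lambda_k\cos\frac{2\pi kj}w .$$
We return the mean of $Y_1,\dots,Y_d$. Taking $\lambda_k=1/(w-1)$ for $1\le k<w$ instead would give the row estimate of CMM.

Updates are unchanged. After one cyclic convolution per row, a query takes $O(d)$ arithmetic operations.

### 3.3 Analyses of Our Algorithm

**Lemma 2.** *Let $K\le w$, and let $\lambda_k\ge0$, for $1\le k<K$, be any weights with sum 1. Then $\mathbb EY_i-f_q\ll\sqrt{F_2/p}$, and*
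$$\mathbb E(Y_i-f_q)^2\ll F_2\Big(\max_{\chi\ne\chi_0}\Big|\sum_k\lambda_k\chi(k)\Big|^2+\frac{K^2}{w^2}\Big),$$
*where $\chi$ ranges over the nonprincipal characters modulo $p$.*

*Proof.* Put $v_k(z)=e(k\lfloor wz/p\rfloor/w)$. Then
$$Y_i-f_q=\operatorname{Re}\sum_k\lambda_k\overline{v_k(z_q)}\sum_{x\ne q}f_xv_k(z_x).$$
The mean $\mu_k$ of $v_k$ is a Riemann sum for a function with integral zero and total variation $O(k)$, so $\mu_k\ll k/p$. Therefore, for $x\ne q$,
$$\mathbb E\,\overline{v_k(z_q)}v_k(z_x)=\frac{p|\mu_k|^2-1}{p-1}\ll\frac1p .$$
The bound on the bias follows from $N\le\sqrt{pF_2}$.

Next, $|v_k(z)-e(kz/p)|\le2\pi k/w$. Replace $v_k(z)$ by $e(kz/p)$, first in the inner sum and then at $z_q$. By Lemma 1, each replacement changes term $k$ by $O(\lambda_k(k/w)\sqrt{F_2})$ in $L^2$. The total change is $O((K/w)\sqrt{F_2})$.

What remains is the real part of $\sum_k\lambda_kg(ak)$, where
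$$g(\xi)=\sum_{x\ne q}f_xe(\xi(x-q)/p).$$
Expand $g=\sum_\chi g_\chi\chi$ on $\mathbb F_p^*$. Averaging over $a$ gives
$$\mathbb E\Big|\sum_k\lambda_kg(ak)\Big|^2=\sum_\chi|g_\chi|^2\Big|\sum_k\lambda_k\chi(k)\Big|^2 .$$
By Parseval, $\sum_\chi|g_\chi|^2\le2F_2$. The principal coefficient is $-(N-f_q)/(p-1)$, and its square is $O(F_2/p)=O(F_2/w^2)$. □

**Theorem 1.** *Assume $Z(\theta)$ and $w^{1-\theta}\ge2\log p$. For every stream and every key $q$, our estimate satisfies*
$$\mathbb E(\hat f_q-f_q)^2\ll\frac{F_2}d\Big(\frac{\log p}{w^{1-\theta}}\Big)^{2/(2-\theta)}.$$
*Under GRH the bound is $(\log^2p/w)^{2/3}F_2/d$.*

*Proof.* The assumption gives $K<w$. The normalizing sum of the weights is $\gg K$ by Chebyshev's estimate. So by (1), the character sums in Lemma 2 are $\ll K^{\theta-1}\log p=K/w$.

The rows are independent, so the mean squared error is $\ll F_2(K^2/(w^2d)+1/p)$. The first term dominates, and it equals the stated bound. □

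## 4 Lower Bounds for Multiplicity Queries

### 4.1 Basic Idea

Translating the keys only changes $b$, so we may take $q=0$. Place key $x$ at $ax/p\in\mathbb R/\mathbb Z$, and let $\beta$ be the fractional part of $wb/p$. Counter $h(0)+j$ then collects the keys in the arc
$$A_j=\Big[\frac{j-\beta}w,\frac{j+1-\beta}w\Big).$$

We build a background stream from random dilates of a fixed set of integers. Hashing is itself a dilation, so it preserves this structure. For a suitable set, the background imitates occurrences of key 0.

Let $\mathcal S_\beta$ be the space of real functions with integral zero that are constant on each $A_j$. Let $\mathcal L_\beta\subseteq\mathcal S_\beta$ be the line spanned by $1_{A_0}-1/w$. Write $\|\phi\|$ for the $L^2$ norm and $\hat\phi(n)=\int_0^1\phi(\alpha)e(-n\alpha)\,d\alpha$.

A *pattern* is a random nonempty set $P$ of positive integers not exceeding $S$. Define
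$$Q_P(\phi)=\mathbb E\,\frac1{|P|}\int_0^1\Big(\sum_{s\in P}\phi(s\alpha)\Big)^2d\alpha .$$

### 4.2 From Patterns to Hard Streams

**Lemma 3.** *Let $p$ exceed an absolute constant, let $I\ge1$, and let $P$ be a pattern. Suppose that*
$$\phi(0)^2\le I\big(\|\phi\|^2+Q_P(\phi)\big) \tag{3}$$
*for all $\beta\in[0,1)$ and all $\phi\in\mathcal S_\beta$. Then every estimator has error above $10^{-4}\sqrt{F_2/(dI)}$, even with probability $2/5$ in place of $1/3$. If (3) holds only on each $\mathcal L_\beta$, the conclusion holds for local estimators.*

*Proof.* Write $Q(\phi)=\|\phi\|^2+Q_P(\phi)$, and $Q(\cdot,\cdot)$ for the associated bilinear form.

*Step 1: a random matrix.* We form a 0/1 matrix $B$ with rows indexed by $\mathbb F_p$. Its columns are the indicators of the following sets:

- the set $\mathbb F_p^*$;
- each singleton in $\mathbb F_p^*$;
- the set $cP_0$, included independently with probability $\Pr[P=P_0]/|P_0|$, for each $c\in\mathbb F_p^*$ and each value $P_0$ of $P$.

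Row 0 is zero. Every other row sum is 2 plus a sum of independent Bernoulli variables of total mean 1. Thus $\mathbb E\|B\mathbf1\|_2^2\le10p$, and with probability at least $0.9$,
$$\|B\mathbf1\|_2^2\le100p. \tag{4}$$
Let $B'$ be $B$ without its first column.

*Step 2: different sketch rows are nearly orthogonal.* Let $\tilde u_{ij}(x)=1[h_i(x)=j]-1/w$. This equals $u_{ij}(a_ix/p)$, where $u_{ij}$ is the indicator of an arc of row $i$, minus $1/w$. We claim that with probability $1-o(1)$, for all indices,
$$\frac1p(B'^{\top}\tilde u_{ij})\cdot(B'^{\top}\tilde u_{i'j'})=1[i=i']\,Q(u_{ij},u_{ij'})+O(p^{-1/4}). \tag{5}$$

Given the hash functions, the left side has variance at most $S^3/p$. Its mean is a combination, of total weight at most $S+1$, of the averages
$$\frac1p\sum_{x\ne0}\tilde u_{ij}(sx)\,\tilde u_{i'j'}(s'x),\qquad s,s'\le S .$$
If $i=i'$, such an average is a Riemann sum for a bounded step function with $O(S)$ jumps. It equals $\int u_{ij}(s\alpha)u_{ij'}(s'\alpha)\,d\alpha+O(S/p)$. If $i\ne i'$, condition on row $i$. Lemma 1 then bounds its second moment by $O(1/p)$.

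So the two sides of (5), without the error term, differ by a quantity with second moment $O(S^3/p)$. Markov's inequality and a union bound over at most $S^4$ entries prove the claim.

*Step 3: a short vector imitates key 0.* Suppose (4) and (5) hold. Any linear combination of the available counters is $\psi\cdot f$, where
$$\psi=c+\psi^\circ,\qquad\psi^\circ(x)=\sum_i\phi_i(a_ix/p),$$
$c$ is a constant and $\phi_i\in\mathcal S_{\beta_i}$. In the local case, $\phi_i\in\mathcal L_{\beta_i}$.

Write $\phi_i=\sum_j\gamma_{ij}u_{ij}$, where the $\gamma_{ij}$ are the values of $\phi_i$. Put $R^2=\sum_iQ(\phi_i)$. Since $\sum_j\gamma_{ij}^2=w\|\phi_i\|^2$, we have $\sum|\gamma_{ij}|\le S^{3/2}R$. Hence (5) gives $\|B'^{\top}\psi^\circ\|_2^2\ge pR^2/2$.

Since $|\sum_{x\ne0}\tilde u_{ij}(x)|\le2$, the first column of $B$ gives
$$(p-1)|c|\le\|B^\top\psi\|_2+2S^{3/2}R .$$
Columns of $B'$ have at most $S$ ones, so (4) gives $\|B'^\top\mathbf1\|_2^2\le10Sp$. Therefore
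$$\sqrt{p/2}\,R\le\|B^\top\psi\|_2+|c|\sqrt{10Sp}\le(1+o(1))\|B^\top\psi\|_2+o(R).$$
It follows that $R\le2\|B^\top\psi\|_2/\sqrt p$ and $|c|\le\|B^\top\psi\|_2/\sqrt p$. By (3) and Cauchy–Schwarz,
$$|\psi(0)|\le|c|+\sqrt{dI}\,R\le3\sqrt{dI/p}\;\|B^\top\psi\|_2 .$$

By duality there is a vector $v$ with $\|v\|_2\le3\sqrt{dI/p}$ such that $\psi\cdot Bv=\psi(0)$ for all such $\psi$. Thus $Bv$ gives the same available counters as one occurrence of key 0. Take the shortest such $v$. It is rational, being the minimum-norm solution of a rational linear system.

*Step 4: two streams.* Choose a rational $t$ between $\frac1{400}\sqrt{p/(dI)}$ and twice that value. There are finitely many choices of $B$ and of the hash functions. So there is one positive integer $L$ that makes $Lt$ and all the vectors $Ltv$ integral.

Let $\xi$ have independent coordinates with density $2\sin^2(\pi u)$ on $[0,1]$. Let $f^0=B\lceil L\xi\rceil$, and let $f^1$ be $f^0$ together with $Lt$ occurrences of key 0. Both streams are nonnegative, integral and independent of the hash functions. Under (4), both have $F_2\le101L^2p$.

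By Step 3, $f^1$ gives the same available counters as $B\lceil L(\xi+tv)\rceil$. The total variation distance between $\xi$ and $\xi+tv$ is at most the $L^2$ distance between the square roots of their densities. The derivative of this square root in direction $v$ has $L^2$ norm $\pi\|v\|_2$. So the distance is at most $\pi t\|v\|_2<0.05$.

Present $f^0$ or $f^1$ according to a fair coin. With probability at least $(0.9-o(1))\cdot0.475>2/5$, condition (4) holds and the error is at least $Lt/2$. On this event, $Lt/2>10^{-4}\sqrt{F_2/(dI)}$. Averaging fixes a single stream. □

The next lemma supplies the patterns. It is a version of the resonance method [19].

**Lemma 4.** *Let $\mathcal R,\mathcal R'$ be nonempty finite sets of positive integers with $|\mathcal R'|\le|\mathcal R|$ and $\max\mathcal R\le S$, and let $T>0$. Let $\Gamma(n)$ be the fraction of $s\in\mathcal R$ with $ns\in\mathcal R'$. There is a pattern $P$ such that, for all real $\phi\in L^2$ and all compactly supported Lipschitz functions $Z:(0,\infty)\to\mathbb C$,*
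$$\Big|\sum_{n\ge1}\hat\phi(n)\Gamma(n)Z(n)\Big|^2\le Q_P(\phi)\int_0^\infty\Big(T|Z(x)|^2+\frac{|xZ'(x)|^2}T\Big)\frac{dx}x .$$

*Proof.* Cut the real line at the points of a Poisson process of rate $T$. Group the elements of $\mathcal R$ whose logarithms lie in the same piece. Let $P$ be the group of a uniformly random element.

Two elements $s,s'$ share a group with probability
$$\exp(-T|\log(s/s')|)=\int(s/s')^{\mathrm it}\,d\mu(t),\qquad d\mu=\frac{T\,dt}{\pi(T^2+t^2)} .$$
With $\Phi_t(\alpha)=\sum_{s\in\mathcal R}s^{\mathrm it}\phi(s\alpha)$, this gives $Q_P(\phi)=|\mathcal R|^{-1}\int\|\Phi_t\|^2d\mu$.

Put $A(t)=\sum_{n\ge1}\hat\phi(n)\Gamma(n)n^{-\mathrm it}$. Then
$$\sum_{m\in\mathcal R'}m^{-\mathrm it}\hat\Phi_t(m)=|\mathcal R|\,A(t).$$
Cauchy–Schwarz and Bessel's inequality give $|A(t)|^2\le\|\Phi_t\|^2/|\mathcal R|$. Hence $\int|A|^2d\mu\le Q_P(\phi)$.

Write $Z(x)=\frac1{2\pi}\int\tilde Z(t)x^{-\mathrm it}dt$. The sum in the lemma is $\frac1{2\pi}\int\tilde ZA\,dt$. By Cauchy–Schwarz, its squared modulus is at most
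$$Q_P(\phi)\cdot\frac1{4\pi}\int(T+t^2/T)\,|\tilde Z(t)|^2dt .$$
Plancherel's theorem finishes the proof. □

### 4.3 Analyses of CMM and of Narrow Sketches

Let $\mathcal R(y,L)$ be the set of products $\prod_{\ell\le y}\ell^{e_\ell}$ with $0\le e_\ell<L$. Its elements are at most $4^{yL}$. Take $\mathcal R=\mathcal R'=\mathcal R(y,L)$ in Lemma 4. An integer $n$ has at most $\log_2n$ prime factors, so if all of them are at most $y$, then
$$\Gamma(n)\ge1-(\log_2n)/L. \tag{6}$$

**Theorem 2.** *For every $A\ge1$ there is $c_A>0$ such that, if $p$ is large in terms of $A$ and $w\le(\log p)^A$, every local estimator has error above $c_A\sqrt{F_2/d}$.*

*Proof.* We verify (3) with $I=O_A(1)$ for $\phi=1_{A_0}-1/w$. Since $\phi(0)^2\le w\|\phi\|^2$, we may assume that $w$ is large in terms of $A$.

Take $y=\sqrt{\log p}$, $L=\lceil2\log_2w\rceil$ and $T=1$, so that $4^{yL}\le S$. Let $Z(x)=Z_0(x/w)$, where $Z_0\ge0$ is a fixed Lipschitz function supported in $[1/40,1/6]$ and equal to 1 on $[1/20,1/10]$.

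For $1\le n\le w/6$ we have $\operatorname{Re}\hat\phi(n)\ge1/(2w)$. By Dickman's theorem [16, Section 7.1], $\gg_Aw$ integers in $[w/20,w/10]$ have no prime factor above $w^{1/(2A)}\le y$. Each of them has $\Gamma(n)\ge1/2$ by (6), and $\Gamma\ge0$ everywhere.

So the sum in Lemma 4 has real part $\gg_A1$, while the integral is $O(1)$. Hence $Q_P(\phi)\gg_A1\ge\phi(0)^2$, and Lemma 3 applies. □

The order $\sqrt{F_2/d}$ is already attained at width 2 by averaging the CMM row estimates, by Lemma 2 with $K=w=2$. We add two remarks, both using the probability $2/5$ in Lemma 3.

**Exact pairwise independence.** All pairs of distinct keys have the same collision probability, which lies in $[1/w-O(1/p),1/w]$. Replace $h$ by a constant function with a suitable probability $O(1/p)$, and permute the counters at random. The resulting family is exactly pairwise independent. With probability $1-o(1)$ no row is replaced, so our lower bounds hold for this family too. By Chebyshev's inequality, the variance formula in Lemma 1 of [8] fails for it when $w$ is large.

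**Subtracting the row median.** The experiments in [8] estimate the noise by the median of a row. This differs from the mean $N/w$ by at most the standard deviation of the row's counters, whose expected square is $O(F_2/w)$ by Lemma 1. For large $w$ and $d\le w^{1/3}$, all $d$ differences are $o(\sqrt{F_2/d})$ with probability $1-o(1)$. Taking medians and clipping do not enlarge these differences. So in this range Theorem 2 also holds for that variant, with constant $c_A/2$.

For general estimators we need to express $\phi(0)$ through Fourier coefficients. Let $\eta$ be the continuous function equal to 1 up to $1/3$, equal to 0 from $2/3$ on, and linear in between.

**Lemma 5.** *Let $\phi\in\mathcal S_\beta$ have value $\gamma_j$ on $A_j$, and put $c_k=\frac1w\sum_j\gamma_je(-kj/w)$. Then $\sum_{k\bmod w}|c_k|^2=\|\phi\|^2$ and*
$$\phi(0)=2\operatorname{Re}\sum_{k=1}^{w-1}c_k\,\eta(k/w).$$
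*Moreover, for every $n\equiv k\not\equiv0\pmod w$,*
$$c_k=\hat\phi(n)\Psi(n),\qquad\Psi(x)=\frac{2\pi\mathrm i\,x\,e(-x\beta/w)}{w\,(1-e(-x/w))}.$$

*Proof.* The first claim is Parseval's identity. The second follows from $\gamma_0=\sum_kc_k$, $c_0=0$, $c_{w-k}=\overline{c_k}$ and $\eta(u)+\eta(1-u)=1$. The third follows by integrating $e(-n\alpha)$ over each arc. □

**Theorem 3.** *There is an absolute constant $c>0$ such that, if $p$ is large and $w\le\sqrt{\log p}/12$, every estimator has error above $c\sqrt{F_2/(d\log w)}$.*

*Proof.* Take $y=L=w$ and $T=1$, so that $4^{yL}\le S$. Let $Z(x)=\Psi(x)\eta(x/w)$ for $x\ge1$, brought linearly down to zero on $[1/2,1]$. On $(0,2w/3]$, both $\Psi(x)$ and $x\Psi'(x)$ are bounded. So the integral in Lemma 4 is $O(\log w)$.

By Lemma 5,
$$\phi(0)=2\operatorname{Re}\sum_k\hat\phi(k)\Gamma(k)Z(k)+2\operatorname{Re}\sum_kc_k\,\eta(k/w)(1-\Gamma(k)).$$
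The first term is $O(\sqrt{Q_P(\phi)\log w})$ by Lemma 4. The second is $O(\|\phi\|)$ by (6) and Cauchy–Schwarz. Thus (3) holds with $I=O(\log w)$. □

## 5 Optimality of the Exponent

### 5.1 Basic Idea

In a wider sketch, an estimator can avoid the frequencies $k$ at which $\Gamma(k)$ is large, as ours does. But by Lemma 5, $c_k$ also determines $\hat\phi(k+mw)$ for every $m$. We show that almost every $k$ has its expected share of such aliases $k+mw$ that are products of small primes. These aliases cannot be avoided.

Assume $Z(\theta)$ throughout this section. Let $W$ be large, and put
$$\kappa=\max\Big\{\frac23,\frac1{3-2\theta}\Big\},\qquad H=W^\kappa,\qquad T=W/H .$$
Then $T^2\le H$ and $WH^{2\theta-2}\le H$.

Fix an integer $r\ge8/(1-\theta)$, on which implied constants may now depend. We write $A\lesssim B$ for $A\ll W^{C/r}B$ with $C$ an absolute constant.

For each power of two $M$ with $1\le M\le2T$, put $X=MW$ and $K=MH$. Define $y$ by $\prod_{i=1}^r(2^iy)=X/2$, so that $y\ll W^{2/r}$. Let $\mathcal P_i$ be the set of primes in $(2^iy,2^{i+1}y]$. Let $\mathcal N$ be the set of products of one prime from each of $\mathcal P_1,\dots,\mathcal P_r$. Sums over $m$ run over $M\le m<2M$.

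### 5.2 Distribution of the Aliases

**Lemma 6.** *There is a real function $\rho$, with $\rho\gg(\log X)^{-r}$ on $[X,4X]$ and $\rho'\ll1/X$, such that*
$$\sum_{\substack{W\le w\le2W\\w\text{ prime}}}\ \sum_{1\le k\le4K}\Big|\sum_m(1_{\mathcal N}-\rho)(k+mw)\Big|^2\lesssim WM^2H .$$

*Proof.* For $\mathcal A\subseteq\mathcal N$ put
$$G_{\mathcal A}(\alpha)=\sum_{n\in\mathcal A}e(-n\alpha),\qquad D_{\mathcal A}(t)=\sum_{n\in\mathcal A}n^{-\mathrm it}.$$
We omit the subscript when $\mathcal A=\mathcal N$. Note that $\int_0^1|G|^2=|\mathcal N|\ll X$.

The *major arcs* are the sets $|\alpha-a/\nu|\le y/X$, for reduced fractions with $\nu\le M$. They are disjoint because $2yM<W$. The rest of the circle is *minor*. Split the integral $1_{\mathcal N}(n)=\int_0^1G(\alpha)e(n\alpha)\,d\alpha$ as
$$1_{\mathcal N}=\rho+g_1+g_2,$$
where the three terms come from the arc at 0, the other major arcs, and the minor set.

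*Step 1: passing to Dirichlet polynomials.* Fix a smooth function $V$, compactly supported in $(0,\infty)$ and equal to 1 on $[1/2,2^r]$. Mellin inversion gives
$$G_{\mathcal A}(\delta)=\frac1{2\pi}\int D_{\mathcal A}(t)J(t,\delta)\,dt,\qquad J(t,\delta)=\int V(x/X)e(-x\delta)x^{\mathrm it}\,\frac{dx}x. \tag{7}$$
Always $J\ll1$. If $|\delta|X\asymp\tau\ge1$, repeated integration by parts gives $J\ll_j(\tau+|t|)^{-j}$ for every $j$, except in a range $|t|\asymp\tau$.

For $\tau\ge y$, the values of $t$ outside that range are therefore negligible. The remaining part of (7) is the Fourier transform of
$$\frac{V(x/X)}{2\pi x}\int_{|t|\asymp\tau}D_{\mathcal A}(t)x^{\mathrm it}\,dt .$$
Applying Plancherel's theorem twice gives, for $\tau\ge y$,
$$\int_{\tau\le|\delta|X\le2\tau}|G_{\mathcal A}(\delta)|^2d\delta\ll\frac1X\int_{|t|\asymp\tau}|D_{\mathcal A}(t)|^2dt+X^{-10}. \tag{8}$$

*Step 2: the function $\rho$.* Let $1\le\tau\le y$ and $|t|\asymp\tau$. By (2), each of the $r$ prime sums whose product is $D(t)$ is $\ll y\tau^{-(1-\theta)/2}$. Hence $D(t)\ll X\tau^{-4}$, and (7) gives
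$$G(\delta)\ll X(1+|\delta|X)^{-3}\qquad(|\delta|\le y/X).$$
Thus the real function $\rho(x)=\int_{|\delta|\le y/X}G(\delta)e(x\delta)\,d\delta$ satisfies $\rho'\ll1/X$.

Put $U=(\log X)^{r+1}$. Inserting the factor $(1-|\delta|X/U)_+$ into this integral changes it by $O(1/U)$. The new integral is a sum, over $n\in\mathcal N$, of a Fejér kernel at $x-n$. This kernel is nonnegative, and is $\gg U/X$ when $|x-n|\le X/(2U)$.

For $x\in[X,4X]$, the number $\lambda=(2x/X)^{1/r}$ lies in a fixed compact subset of $(1,2)$. Choose the first $r-1$ primes within a small constant ratio of $\lambda2^iy$. Then choose the last prime so that the product is within $X/(2U)$ of $x$. The prime number theorem with its classical error term gives $\gg X/(U\log^rX)$ choices. Hence $\rho(x)\gg(\log X)^{-r}$.

*Step 3: the other major arcs.* Put $E(\alpha)=\sum_me(m\alpha)$. The fractions $a/\nu$ are $M^{-2}$-separated, and $M^2\ll K$. Cauchy–Schwarz in $\delta$, followed by the large sieve, gives
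$$\sum_{k\le4K}\Big|\sum_mg_1(k+mw)\Big|^2\ll\frac{yK}X\int_{|\delta|\le y/X}\sum_{a/\nu\ne0}\big|G(\tfrac a\nu+\delta)\big|^2\,\big|E((\tfrac a\nu+\delta)w)\big|^2d\delta .$$
Since $w$ is a prime larger than $\nu$, the residue $j=aw\bmod\nu$ is nonzero. Each $j$ arises for $O(W/\nu)$ values of $w$. Also $|\delta w|\le2y/M$. Therefore
$$\sum_w\big|E((\tfrac a\nu+\delta)w)\big|^2\ll\frac W\nu\sum_{j=1}^{\nu-1}\Big(M^2\,1\big[\langle j/\nu\rangle\le4y/M\big]+\langle j/\nu\rangle^{-2}\Big)\ll WyM .$$
Since $\int|G|^2\ll X$, the total contribution of $g_1$ is $\ll y^2WMK\lesssim WM^2H$.

*Step 4: the mass on the minor set.* We claim that for $1\le\nu\le M$ and $y\le\tau\le X/\nu$,
$$\sum_{a\bmod\nu}\int_{\tau\le|\delta|X\le2\tau}\big|G(\tfrac a\nu+\delta)\big|^2d\delta\lesssim X\Big(\frac{\nu\tau}X\Big)^{2-2\theta}. \tag{9}$$
Let $\mathcal N_u=\{n\in\mathcal N:n\equiv u\pmod\nu\}$. By orthogonality and (8), the left side is
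$$\ll\frac\nu X\int_{|t|\asymp\tau}\sum_{u\bmod\nu}|D_{\mathcal N_u}(t)|^2dt+\nu^2X^{-10}.$$

Group the classes $u$ by $g=\gcd(u,\nu)$, and put $\nu'=\nu/g$. The sets $\mathcal N_u$ in a group are empty unless $g$ is a product of at most one prime from each $\mathcal P_i$. In that case, let $\mathcal I$ index the sets $\mathcal P_i$ not used by $g$. Dividing by $g$ and using orthogonality of characters, the group contributes
$$\frac1{\varphi(\nu')}\sum_{\chi\bmod\nu'}\prod_{i\in\mathcal I}\Big|\sum_{\ell\in\mathcal P_i}\chi(\ell)\ell^{-\mathrm it}\Big|^2$$
to the inner sum, where $\varphi$ is Euler's function.

The product of these prime sums has length $\asymp X/g\ge\nu'\tau$. So we can select some of its factors whose product has length $Y$, with $\nu'\tau/y\ll Y\ll\nu'\tau$. By the mean value theorem, the squared modulus of this subproduct, summed over $\chi$ and integrated over $t$, is $\ll(\nu'\tau)^2$.

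The remaining factors have total length $\lesssim X/(\nu\tau)$. Since $|t|\gg y$, (2) bounds their product by $\lesssim(X/(\nu\tau))^\theta$. The group therefore contributes
$$\lesssim\frac{\nu}{X\nu'}(\nu'\tau)^2\Big(\frac X{\nu\tau}\Big)^{2\theta}\le X\Big(\frac{\nu\tau}X\Big)^{2-2\theta}.$$
Summing over the divisors $g$ of $\nu$ proves (9).

Every minor $\alpha$ can be written as $a/\nu+\delta$ with $y/X<|\delta|\le1/(2\nu)$, and then $\langle\nu\alpha\rangle=\nu|\delta|$. Summing (9) over dyadic $\tau$ gives
$$\int_{\rm minor}|G(\alpha)|^2\min(H,\langle\nu\alpha\rangle^{-1})\,d\alpha\lesssim X\max_{0<u\le1}u^{2-2\theta}\min(H,1/u)=XH^{2\theta-1}. \tag{10}$$
For $\nu=0$, the same integral is $\ll XH$.

*Step 5: the contribution of $g_2$.* By positivity we may sum over all integers $w\in[W,2W]$. Expand the square, and fix a pair $m,m'$. Summing the geometric series in $k$ and $w$, this pair contributes at most a constant times
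$$\iint_{\rm minor}|G(\alpha)G(\alpha')|\min(K,\langle\alpha-\alpha'\rangle^{-1})\min(W,\langle m\alpha-m'\alpha'\rangle^{-1})\,d\alpha\,d\alpha' .$$
Use $2|G(\alpha)G(\alpha')|\le|G(\alpha)|^2+|G(\alpha')|^2$. By symmetry it suffices to treat the first term, and we extend $\alpha'$ to the whole circle.

Put $\alpha_0=(m-m')\alpha$ and substitute $u=m'(\alpha-\alpha')$. The integral over $\alpha'$ is at most
$$\int_{|u|\le M}\min(H,|u|^{-1})\min(W,\langle\alpha_0+u\rangle^{-1})\,du\ll\log^2W\cdot\min(H,\langle\alpha_0\rangle^{-1}).$$
To see this, note first that the range $|u|>1/2$ contributes $O(\log^2W)$. The range $|u|\le1/2$ contributes $O(H\log W)$. It also contributes $O(\log W/\langle\alpha_0\rangle)$, because one of $|u|$ and $\langle\alpha_0+u\rangle$ is at least $\langle\alpha_0\rangle/2$.

Now apply (10) with $\nu=|m-m'|$. The total contribution of $g_2$ is
$$\lesssim MXH+M^2XH^{2\theta-1}=WM^2(H+MH^{2\theta-1})\ll WM^2H,$$
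because $M\le2W/H$ and $WH^{2\theta-2}\le H$. □

### 5.3 Analyses of Arbitrary Estimators

**Theorem 4.** *Assume $Z(\theta)$ and let $\kappa=\max\{2/3,1/(3-2\theta)\}$. For every $\epsilon>0$ there is $\delta>0$ such that, for large $W$, all but at most $W^{1-\delta}$ primes $w\in[W,2W]$ have the following property. For every prime $p$ with $\log p\ge W^\epsilon$ and every $d\le p^{1/100}$, every estimator has error above*
$$\sqrt{F_2/(d\,w^{\kappa+\epsilon})}.$$

*Proof.* Take $r>2/\epsilon$, to be enlarged at the end. By Lemma 6 and Markov's inequality, all but $W^{1-1/r}$ primes $w\in[W,2W]$ satisfy
$$\sum_{k\le4K}|e_k|^2\lesssim M^2H,\qquad e_k=\sum_m(1_{\mathcal N}-\rho)(k+mw), \tag{11}$$
for all $O(\log W)$ values of $M$. Fix such a $w$.

*The patterns.* For each $M$, let $\mathcal R$ consist of the squarefree products with exactly $\lfloor|\mathcal P_i|/2\rfloor$ primes from each $\mathcal P_i$. Define $\mathcal R'$ in the same way, with one more prime from each $\mathcal P_i$. Then $|\mathcal R'|\le|\mathcal R|$ and $\max\mathcal R\le4^{2^{r+1}y}\le S$.

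The function $\Gamma$ equals $1_{\mathcal N}$ times a constant that is at least $2^{-r}$. Let $P_M$ be the pattern of Lemma 4, with $T=W/H$. Let $P$ be $P_M$ for a uniformly random $M$. Then $Q_{P_M}\lesssim Q_P$ for each $M$.

*Dyadic pieces.* Let $\phi\in\mathcal S_\beta$, and let $c_k$ be as in Lemma 5. Choose a Lipschitz function $\omega\ge0$, supported in $[1,4]$, with $\sum_{j\in\mathbb Z}\omega(x/2^j)=1$ for $x>0$. Put $b_M(k)=\eta(k/w)\,\omega(k/K)$.

For $k\ge2H$ we have $\sum_Mb_M(k)=\eta(k/w)$. The terms with $k<2H$ are bounded by Cauchy–Schwarz, so Lemma 5 gives
$$|\phi(0)|\ll\sqrt H\,\|\phi\|+\sum_M\Big|\sum_kc_kb_M(k)\Big|. \tag{12}$$

*Moving a piece to its aliases.* Fix $M$. For real $k\in[0,w]$ put $\sigma(k)=\sum_m\rho(k+mw)$. All the arguments lie in $[X,4X]$, so $1/\sigma\lesssim1/M$ and $(1/\sigma)'\lesssim1/(MX)$. Define
$$Z(k+mw)=\Psi(k+mw)\,\frac{b_M(k)}{\sigma(k)}\qquad(0\le k<w,\ M\le m<2M),$$
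and let $Z=0$ elsewhere. For integer $k$ we have $\sum_m1_{\mathcal N}(k+mw)=\sigma(k)+e_k$. Lemma 5 therefore gives the identity
$$\sum_kc_kb_M(k)=\sum_{n\in\mathcal N}\hat\phi(n)Z(n)-\sum_kc_k\frac{b_M(k)\,e_k}{\sigma(k)} .$$
The last sum is $\lesssim\sqrt H\,\|\phi\|$ by (11) and Cauchy–Schwarz.

On the support of $Z$ we have $K\le k\le\min(4K,2w/3)$, so $w|1-e(-k/w)|\asymp K$. Hence $\Psi\ll X/K=T$ and $\Psi'\ll T/K$ there. Since also $b_M'\ll1/K$, we obtain
$$Z(x)\lesssim T/M,\qquad xZ'(x)\lesssim T^2/M .$$
The support of $Z$ has measure $O(MK/X)=O(M/T)$ with respect to $dx/x$. So the integral in Lemma 4 is $\lesssim T^2/M\le H$, and
$$\sum_{n\in\mathcal N}\hat\phi(n)Z(n)\lesssim\sqrt{H\,Q_P(\phi)} .$$

Substituting into (12) proves (3) with $I\ll W^{\kappa+C/r}$, for an absolute constant $C$. Choose $r>2C/\epsilon$ and $\delta=1/r$, and apply Lemma 3. □

### 5.4 Summary of Comparisons

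Fix a small $\epsilon>0$ and suppose that $W^\epsilon\le\log p\le2W^\epsilon$. Let $w\in[W,2W]$ be one of the primes of Theorem 4. The table gives the worst-case mean squared error in units of $F_2/d$.

| Method | Mean squared error | Assumption |
|---|---|---|
| Fast-AGMS, averaging the rows [5] | $O(w^{-1})$ | independent signs |
| CMM or any local estimator, linear hashing | $\Omega_\epsilon(1)$ | none |
| Our algorithm, linear hashing | $O(w^{-2/3+4\epsilon/3})$ | GRH |
| Any estimator, linear hashing | $\Omega(w^{-2/3-\epsilon})$ | GRH |

If only $Z(7/8)$ is assumed, the last two rows become $O(w^{-2/9+16\epsilon/9})$ and $\Omega(w^{-4/5-\epsilon})$. Even then, the best estimator is polynomially better than CMM and polynomially worse than Fast-AGMS.

## 6 Related Work

**Estimators for unsigned sketches.** Krishnamurthy et al. [11] used the mean-subtracted estimate with 4-universal hashing, for which its variance bound is valid. Ting [20] derives estimators from the empirical distribution of the counters, under a model of random hashing. Cormode and Yi [7, Section 3.5] simulate Fast-AGMS by a Count-min sketch of twice the width. Theorems 3 and 4 show that, in their ranges, no such simulation retains the Fast-AGMS guarantee when each row uses a single linear hash function. Minton and Price [14] give the dependence $F_2/(wd)$ for the median in Fast-AGMS with fully random hashing. We know of no earlier determination of the error in terms of $F_2$ for Count-min with linear hashing.

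**Linear hashing.** Pătraşcu and Thorup [18] show that pairwise independent schemes can fail for linear probing and minwise hashing. Knudsen [10] bounds the maximum load of linear hashing from above, and Bakshi et al. [3] bound it from below. The view of counters as arcs in Section 2.1 appears in both [3] and [10]. These works study specific statistics of the hash function, whereas our Theorems 3 and 4 bound what any algorithm can infer from the counters.

**Character sums and dilated functions.** Granville and Soundararajan [9] show that integers without large prime factors produce large character sums of polylogarithmic length. This is the phenomenon behind Theorem 2. The use of prime weights, with threshold $\log^2p$, goes back to Ankeny [2]. Lemma 4 adapts the resonance method [19], and the form $Q_P$ is closely related to the GCD sums studied in [1]. The passage from exponential sums to Dirichlet polynomials in (8) is standard; see [13].

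## 7 Conclusions and Future Work

With linear hashing and polylogarithmic width, CMM gains only a constant factor from the width on worst-case streams. The sketch nevertheless holds more information than CMM extracts. Under GRH, prime weights achieve the exponent $2/3$. For almost all prime widths, no estimator achieves a larger exponent once $\log p\ge w^\epsilon$. When a new sketch is being designed, 3-wise independent hashing restores the variance stated in [8].

Our results are asymptotic, and the hard streams use essentially the whole universe. They do not predict the error for a particular modulus such as $2^{31}-1$, and they do not contradict the experiments in [8]. It remains open to prove Theorem 4 for every width, in particular for powers of two, and to find the optimal error when $w$ is a fixed power of $p$. The same questions can be asked for self-join size estimation.
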